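# Stability of causal inference with auxiliary experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Schulman and Srivastava (2016) showed that an identifiable causal effect can be a very ill-conditioned function of the observed distribution. We ask how much of this instability can be removed by experiments other than the one of interest. We consider strictly positive semi-Markovian models on $n$ finite-valued visible nodes, in the worst case over graphs and over effects identifiable from observation.

If every experiment on at most $k$ nodes is available, the loss of precision is $\Theta(n/k)$ bits, up to an additive $O(\log n)$. For any family of experiments closed under subsets, the loss lies between $\nu/3-3$ and $O((\nu+1)\log n)$ bits. Here $\nu$ is the largest number of disjoint sets of nodes none of which is covered by two experiments. In particular, if the nodes are split into two groups and any subset of either group can be controlled, the condition number is at most $2n$. With three equal groups it can be exponential in $n$. The lower bounds come from pairs of models on the same graph, so they apply to every method of inference.

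## 1 Introduction

An investigator who cannot perform the experiment she cares about can often perform others. She may be able to knock out a few genes at a time, but not fifty. She may be forbidden to assign a treatment, yet free to assign many of its covariates. The theory of such *surrogate* experiments asks when they make an effect identifiable (Bareinboim and Pearl, 2012; Lee et al., 2019), and how to achieve this cheaply (Akbari et al., 2022). For an effect that is already identifiable from observation, that theory has no use for them.

Identifiability, however, concerns exact data. Schulman and Srivastava (2016) studied the identification procedure of Shpitser and Pearl (2006) and Huang and Valtorta (2008) under small relative errors in its input. They found that its condition number on $n$ visible nodes can be $\Omega(\exp(n^\alpha))$ for every $\alpha<1/2$. Gordon et al. (2021) gave upper bounds for graphs with small confounded components, and showed that equivalent formulas for one effect can differ greatly in stability. Bellot (2026) studies a related instability under perturbations in total variation, and Aronow et al. (2021) stress the statistical value of randomizing the treatment itself even when its effect is identified.

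We study the case in which that experiment may be unavailable, and ask what the available ones are worth in bits of precision. Experiments on $k$ nodes reduce the worst-case loss from $\Theta(n)$ bits to $O(n/k+\log n)$ bits, however dense the graph, and no method improves the term $n/k$ by more than a constant factor (Theorem 1.1). For a general family of experiments closed under subsets, one packing number determines the worst-case loss up to a logarithmic factor (Theorem 1.2).

### 1.1 Identification by peeling

A *semi-Markovian graph* $G$ consists of a directed acyclic graph on a set $V$ of $n$ visible nodes, together with hidden nodes that have no parents and any number of visible children. A *model* on $G$ gives the hidden nodes independent distributions, and gives each visible node a distribution conditional on its parents. All ranges are finite. The model is *positive* if every assignment to $V$ has positive probability. For disjoint $X,Y\subseteq V$, the effect $P(Y\mid \mathrm{do}\,X)$ is *identifiable* if, among positive models on $G$, it is determined by $P(V)$.

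Following Tian and Pearl (2002), for $A\subseteq V$ we write

$$Q[A](v)=\sum_u P(u)\prod_{i\in A}P(v_i\mid \mathrm{pa}(i))=P(v_A\mid \mathrm{do}(v_{V\setminus A})),$$

where $u$ ranges over the hidden assignments. This function depends only on the values of $A$ and its visible parents, and it is positive in a positive model.

A node $i\in A$ is a *sink* of $A$ if it has no child in $A$. A set $D\subseteq A$ is *detached* in $A$ if no hidden node has children in both $D$ and $A\setminus D$. The minimal nonempty detached sets are the *C-components* of $A$. For a sink $i$ and a detached set $D$, the definition of $Q$ gives

$$Q[A\setminus i]=\sum_{v_i}Q[A],\qquad Q[A]=Q[D]\,Q[A\setminus D].\tag{1}$$

A *peeling* from $A$ to $B$ is a sequence of steps that turns $A$ into $B$, each deleting a sink or a detached subset of the current set. Intersecting all the sets of a peeling with a fixed set gives another peeling. We use the completeness of the identification algorithm in the following form.

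**Identification criterion** (Shpitser and Pearl, 2006; Huang and Valtorta, 2008). *Let $S^*$ consist of $Y$ and its ancestors in the subgraph induced on $V\setminus X$, and let $S_1,\dots,S_r$ be its C-components. Then*

$$P(Y\mid \mathrm{do}\,X)=\sum_{v_{S^*\setminus Y}}\ \prod_{j=1}^r Q[S_j].\tag{2}$$

*The effect is identifiable if and only if there is a peeling from $V$ to each $S_j$.*

### 1.2 Results

**Definition 1.1 (Design).** A *design* is a nonempty family $\mathcal E$ of subsets of $V$ that is closed under taking subsets. Its members are called *feasible*. The *data* of a model are the tables $Q[V\setminus T]$ for $T\in\mathcal E$.

The data thus contain the observed distribution ($T=\emptyset$), and the full outcome distribution for every setting of every feasible set. For positive tables $p,p'$, let

$$d(p,p')=\max_\omega\left|\log\frac{p(\omega)}{p'(\omega)}\right|.$$

As in Schulman and Srivastava (2016), the tables are *$\epsilon$-close* if $d(p,p')\le\epsilon$.

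**Definition 1.2 (Condition number of a design).** $K(\mathcal E)$ is the least number $K$ with the following property. For every graph on $V$, every identifiable effect, and any two positive models on that graph with the same visible ranges, if the data of the models are $\epsilon$-close, then their effects are $K\epsilon$-close.

We call $\log_2K(\mathcal E)$ the number of bits lost.

**Remark 1.1.** Our upper bounds come from explicit formulas, and hold for arbitrary positive perturbations of the data. They therefore also bound the componentwise condition number used by Schulman and Srivastava.

Conversely, suppose a differentiable identification map has componentwise condition number at most $c$ on all positive, normalized tables. Integrating along the segment between two $\epsilon$-close inputs shows that its outputs are $c(e^\epsilon-1)$-close. All our examples have $\epsilon\le3$, so our lower bounds apply, up to an absolute constant, to every such map.

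#### 1.2.1 Experiments of bounded size

**Theorem 1.1.** *Let $k\ge1$, and let $F\subseteq V$ be a set of $f\ge0$ nodes that cannot be controlled. Let $\mathcal E$ consist of all subsets of $V\setminus F$ of size at most $k$. With $t=n/k+2f$,*

$$2^{t/9-4}\le K(\mathcal E)\le 3n\cdot15^{t}.$$

When $f=0$, experiments of size $k$ therefore make all identifiable effects polynomially conditioned if and only if $k=\Omega(n/\log n)$.

#### 1.2.2 General designs

**Definition 1.3 (Wide set).** A set of nodes is *wide* if it is not the union of two feasible sets. We write $\nu=\nu(\mathcal E)$ for the largest number of pairwise disjoint wide sets.

**Theorem 1.2.** *For every design,*

$$2^{\nu/3-3}\le K(\mathcal E)\le 2n\left(1+\frac{2n}{\nu}\right)^{\nu},$$

*where the right side is read as $2n$ when $\nu=0$.*

For example, divide $V$ into groups, and call a set feasible if it lies within one group. With two groups $\nu=0$, and every identifiable effect in every graph has condition number at most $2n$. With three equal groups $\nu=n/3$, and $K(\mathcal E)=2^{\Theta(n)}$, although a third of the system can be controlled at once.

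Both lower bounds follow from one construction.

**Theorem 1.3.** *Let $\mathcal E$ be a design, $X$ an infeasible set, and $Y$ a node outside $X$. Suppose the remaining nodes contain $3L$ disjoint wide sets, where $L\ge1$. Then there are a graph on $V$ in which $P(Y\mid\mathrm{do}\,X)$ is identifiable, and positive models $P^+,P^-$ on it with $\pm1$-valued visible nodes, whose data are $6\cdot2^{-L}$-close, while*

$$P^+(Y=1\mid \mathrm{do}(X=\mathbf 1))\ge0.99,\qquad P^-(Y=1\mid \mathrm{do}(X=\mathbf 1))\le0.01.$$

The set $X$ may be a single treatment that cannot be assigned. With no experiments at all, every singleton is wide and we may take $L=\lfloor(n-2)/3\rfloor$. This special case raises the bound $\exp(n^\alpha)$ of Schulman and Srivastava to $2^{\Omega(n)}$. It also uses two genuine models, whereas their perturbed distribution is not required to come from a model.

Theorem 1.1 shows that the lower bound of Theorem 1.2 can have the right order in the exponent. The next result does the same for the upper bound, so the logarithmic gap cannot be closed using $n$ and $\nu$ alone.

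**Proposition 1.4.** *Partition $V$ into $V_1,V_2,F$, where $|F|=f$ and the sizes of $V_1,V_2$ differ by at most one. Let the feasible sets be the subsets of $V_1$ and the subsets of $V_2$. Then $\nu=f$, and*

$$K(\mathcal E)\ge(m/2)^{f+1},\qquad m=\left\lfloor\frac{n-f}{4f+4}\right\rfloor .$$

*Consequently $K(\mathcal E)=\Theta(n^{f+1})$ for each fixed $f$.*

Our examples use graphs of unbounded degree, and some of their conditional probabilities are very small. We claim no lower bound under degree or overlap restrictions.

Section 2 proves Theorem 1.3 and the lower bounds that follow from it. Section 3 proves the upper bounds, and Appendix A proves Proposition 1.4.

## 2 Examples that resist experiments

We start from a rare event that distinguishes the two models clearly, and hide it behind $L$ gates. In front of each gate, a witness announces which model is favored by what lies beyond. The gate is biased in the opposite direction, and this halves the distance between the models. Witnesses and gates are spread over wide sets, so that no feasible experiment can override them.

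The nesting follows the layer-by-layer strategy of Schulman and Srivastava (2016). A similar alternating skeleton appears in Lodato et al. (2026, Example 3.5), where it produces deeply nested formulas.

### 2.1 The gadget

Name the wide sets $N_\ell,W_\ell,Z_\ell$ for $1\le\ell\le L$. They are the *notices*, *witnesses* and *gates*. The notices come first in the topological order, followed by

$$W_L,\ Z_L,\ W_{L-1},\ Z_{L-1},\ \dots,\ W_1,\ Z_1,\ X,\ Y.$$

An arrow between two sets stands for all edges from the first to the second. The visible edges are:

- $N_j\to W_\ell$ and $N_j\to Z_\ell$, for all $j,\ell$;
- $Z_j\to W_\ell$ and $Z_j\to Z_\ell$, for $j>\ell$;
- $W_\ell\to Z_\ell$ and $Z_\ell\to X$, for all $\ell$;
- $X\to Y$.

The hidden nodes are $H,U_0,\dots,U_L$. The children of $H$ are the notices, the witnesses and $Y$. The children of $U_0$ are the notices, the witnesses and $X$. For $\ell\ge1$, the children of $U_\ell$ are $Z_\ell$ and the $W_j$ with $j>\ell$. Any unused visible nodes are isolated fair coins.

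We say that a set *emits* $a\in\{\pm1\}$ if the mechanisms of all its nodes output $a$. It *emits* $0$ if they output independent fair signs. Given the values on a wide set $C$, its *reading* $\langle C\rangle$ is $+1$ if the nodes of $C$ with value $-1$ form a feasible set, and is $-1$ otherwise.

**Lemma 2.1.** *If a wide set $C$ emits $a\in\{\pm1\}$ and a feasible set $T$ is overwritten, then $\langle C\rangle=a$.*

*Proof.* If $a=1$, the nodes with value $-1$ lie in $T$. If $a=-1$, they include $C\setminus T$, which is infeasible because $C$ is wide. ∎

Wideness is the $Q^2$ condition for general adversaries in multiparty computation (Hirt and Maurer, 2000), and Lemma 2.1 is the usual decoding rule under that condition.

### 2.2 Identification on the gadget

All visible parents of $Y$ lie in $X$, so it suffices to give a peeling from $V$ to $\{Y\}$. First delete the unused nodes. The set $Z_L$ is detached. Once it is deleted, all nodes of $W_L$ are sinks, and deleting them leaves $Z_{L-1}$ detached.

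Continuing in this way removes every gate and witness. The notices are then sinks, and after their deletion $X$ is detached. The effect is therefore identifiable.

### 2.3 The halving operator

Let $s\in\{\pm1\}$ index the two models. A *record* is a finite random variable $R$ with two laws $p^+,p^-$ of common support. We write

$$d(R)=d(p^+,p^-),\qquad \Delta(R)=\|p^+-p^-\|_1.$$

The following lemma is a variant of the reduction of $\epsilon$-close distributions to randomized response (Kairouz et al., 2015).

**Lemma 2.2.** *If $d(R)<b$, then each $p^s$ extends to a joint law $P^s$ of $R$ and a label $\xi\in\{0,\pm1\}$ such that, for every $r$ in the support:*

1. *$P^s(R=r,\xi=0)=p_0(r)>0$, where $p_0$ does not depend on $s$;*
2. *$P^+(R=r,\xi=u)=e^{ub}P^-(R=r,\xi=u)$ for $u=\pm1$.*

*Moreover, $P^s(\xi\ne0)\le\Delta(R)/(1-e^{-b})$.*

*Proof.* For each $r$, choose $u$ with $p^u(r)\ge p^{-u}(r)$, and put

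$$q=\frac{p^u(r)-p^{-u}(r)}{e^b-1}.$$

Give $(r,u)$ mass $e^bq$ under $P^u$ and mass $q$ under $P^{-u}$. Give $(r,-u)$ no mass. The remaining masses $p^u(r)-e^bq$ and $p^{-u}(r)-q$ are equal, and they are positive because $p^u(r)<e^bp^{-u}(r)$. Summing $e^bq$ over $r$ gives the last assertion. ∎

**Definition 2.1 (Halving operator).** Let $d(R)<b$, let $\xi$ be as in Lemma 2.2, and let $\eta>0$ be small. The *message* $w$ equals $\xi$ if $\xi\ne0$. Otherwise it is drawn afresh, uniformly from $\{0,\pm1\}$. Independently, draw a *key* $U\in\{0,\pm1\}$ with

$$P^s(U=u)=\eta\,e^{-sub/4}\qquad(u=\pm1).$$

The new record is

$$R'=\begin{cases}(\text{pass},w,U,R)&\text{if }U\ne0\text{ and }w\in\{0,U\},\\(\text{fail},w)&\text{otherwise.}\end{cases}$$

**Lemma 2.3.** *Fix $b$. Suppose the laws of $R$, which may depend on $\eta$, satisfy $d(R)<b$ and $\Delta(R)=O(\eta)$ as $\eta\downarrow0$. Then $\Delta(R')=O(\eta)$, and $d(R')\le b/2$ for all sufficiently small $\eta$.*

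*Proof.* The passing records have probabilities

$$\begin{aligned}
P^s(\text{pass},0,u,r)&=\eta e^{-sub/4}\,p_0(r)/3,\\
P^s(\text{pass},u,u,r)&=\eta e^{-sub/4}\,p_0(r)/3+\eta e^{-sub/4}\,P^s(R=r,\xi=u).
\end{aligned}$$

Changing $s$ from $-1$ to $+1$ multiplies each term containing $p_0$ by $e^{-ub/2}$, and the remaining term by $e^{ub/2}$. Every passing record therefore has likelihood ratio in $[e^{-b/2},e^{b/2}]$.

The passing records have total probability $O(\eta)$. So does the event $\xi\ne0$, by Lemma 2.2. Each of the three failing records thus has probability $1/3+O(\eta)$ in both models. Both claims follow. ∎

### 2.4 The adversarial models

We first define the hidden variables of $P^s$. Draw the following independently:

- a sign $\sigma$ with $P^s(\sigma=s)=0.995$;
- a bit $J$ with $P(J=1)=0.01$;
- bits $\gamma,\gamma'$, each equal to $1$ with probability $\eta$;
- a uniform pattern $\Pi\in\{\pm1\}^L$.

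Put $R_0=\gamma\sigma$ if $J=0$, and $R_0=\gamma'\sigma$ if $J=1$. Then $d(R_0)=\log199<5.5$ and $\Delta(R_0)\le2\eta$. Also, $R_0$ is independent of $(J,\Pi,J\gamma)$.

Let

$$b_\ell=2^{1-\ell}\left(6-\frac1{\ell+1}\right),$$

so that $b_1=5.5$ and $b_\ell/2<b_{\ell+1}$. For $\ell=1,\dots,L$, apply the halving operator to $R_{\ell-1}$, with parameter $b_\ell$ and fresh randomness. Call the resulting message, key and record $w_\ell$, $U_\ell$ and $R_\ell$. By Lemma 2.3 and induction, we can fix $\eta$ so small that every application is valid and

$$d(R_L)\le b_L/2<6\cdot2^{-L}.\tag{3}$$

The hidden node $U_\ell$ holds the key, and $U_0=(\gamma,\Pi)$. The node $H$ holds $\sigma,J,\gamma'$. It also holds, for each $\ell$ and each possible value of $R_{\ell-1}$, an independent draw of the message given that value. These hidden nodes are mutually independent. The message $w_\ell$ is a function of $H,U_0,\dots,U_{\ell-1}$, all of which are parents of $W_\ell$.

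For $0\le\ell\le L$, say that level $\ell$ is *reached* if $\langle Z_j\rangle=\langle N_j\rangle$ for all $j>\ell$. The visible mechanisms are as follows. Each uses only the parents specified in Section 2.1.

1. $N_\ell$ emits $\Pi_\ell$ if $J=0$, and $0$ if $J=1$.
2. If level $\ell\ge1$ is not reached, then $W_\ell$ and $Z_\ell$ emit $0$.
3. If level $\ell\ge1$ is reached, then $W_\ell$ emits $w_\ell$. The gate $Z_\ell$ emits $0$ if $U_\ell=\langle W_\ell\rangle$, and $-\langle N_\ell\rangle$ otherwise.
4. $X$ emits $0$ if $\gamma=1$ and $\langle Z_\ell\rangle=\Pi_\ell$ for all $\ell$. Otherwise it emits $-1$.
5. $Y$ emits $\sigma$ if $J=0$ and $X=\mathbf 1$. Otherwise it emits $0$.

**Lemma 2.4.** *The outcome of any feasible experiment can be generated from $(R_L,J,\Pi,J\gamma)$ and fair coins, by a procedure that does not depend on $s$.*

*Proof.* Generate the nodes in topological order, overwriting those in the controlled set $T$. The notices require only $J$ and $\Pi$, and levels that are not reached require only coins.

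We show by downward induction that, whenever level $\ell$ is reached, $R_\ell$ can be read from $R_L$. This is clear for $\ell=L$. Suppose it holds at a reached level $\ell\ge1$. The record $R_\ell$ contains $w_\ell$, so we can generate $W_\ell$. There are two cases.

- If $R_\ell$ is a pass, it contains $U_\ell$ and $R_{\ell-1}$. We can generate $Z_\ell$ and continue.
- If $R_\ell$ is a failure, then either $U_\ell=0$, or $w_\ell\ne0$ and $U_\ell=-w_\ell$. By Lemma 2.1, $U_\ell\ne\langle W_\ell\rangle$ in either event. Thus $Z_\ell$ emits $-\langle N_\ell\rangle$. By Lemma 2.1 again, no lower level is reached.

It remains to generate $X$ and $Y$. If $J=1$, we know $\gamma=J\gamma$, and $Y$ emits $0$.

If $J=0$, then $\langle N_\ell\rangle=\Pi_\ell$ for every $\ell$. Hence $X$ emits $0$ exactly when level $0$ is reached and $\gamma=|R_0|=1$, a condition we can test. In every other case $X$ emits $-1$, and then $X\ne\mathbf 1$ because $X\not\subseteq T$. So $\sigma$ is needed only when $R_0$ is available and equals $\sigma$. ∎

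*Proof of Theorem 1.3.* The triple $(J,\Pi,J\gamma)$ is independent of $R_L$ and has the same law in both models. Applying a common randomized map cannot increase $d$. Lemma 2.4 and eq. (3) therefore show that the data are $6\cdot2^{-L}$-close.

For positivity, fix an assignment $v$ to $V$, and evaluate all readings at $v$. Consider the event that $J=\gamma=1$ and, for every $\ell$,

$$\Pi_\ell=\langle Z_\ell\rangle,\qquad w_\ell=0,\qquad U_\ell=\langle W_\ell\rangle.$$

It has positive probability, since the keys have full support and $w_\ell=0$ is possible for every value of $R_{\ell-1}$. On this event, every set emits $0$ when its visible parents agree with $v$. Hence $P^s(v)>0$.

Finally,

$$P^s(Y=s\mid\mathrm{do}(X=\mathbf 1))=0.99\cdot0.995+0.01\cdot0.5>0.99.\qquad∎$$

*Proof of the lower bounds in Theorems 1.1 and 1.2.* Perturbing one node of an edgeless graph shows that $K(\mathcal E)\ge1$. This settles Theorem 1.2 for $\nu\le4$. For $\nu\ge5$, use one wide set as $X$ and a node of another as $Y$, and take $L=\lfloor(\nu-2)/3\rfloor$. Then

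$$K(\mathcal E)\ge\frac{\log99}{6}\,2^L\ge2^{L-1}\ge2^{\nu/3-3}.$$

In the design of Theorem 1.1, each singleton in $F$ is wide, as is each set of $2k+1$ nodes. Hence

$$\nu\ge f+\left\lfloor\frac{n-f}{2k+1}\right\rfloor\ge f+\frac{n-f}{3k}-1\ge\frac t3-1,$$

which gives $K(\mathcal E)\ge2^{t/9-4}$. ∎

## 3 Well-conditioned formulas

Fix a graph, a topological order, the visible ranges and a design. We consider expressions built from the data by addition, multiplication and division, and assign them *costs*. A data entry costs $1$ and the constant $1$ costs $0$. A sum costs the maximum of the costs of its terms. A product or quotient costs the total of the costs of its operands. By induction, an expression of cost $c$ maps $\epsilon$-close positive inputs to $c\epsilon$-close outputs.

Let $c(A)$ be the least cost within which every entry of $Q[A]$ has an expression that is valid in all positive models. Put

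$$\mu(A)=\max\{c(A\setminus T):T\subseteq A,\ T\in\mathcal E\}.$$

Then $\mu(V)\le1$ and $c(A)\le\mu(A)$. The quantity $\mu$ lets us carry all the feasible experiments along a peeling, so that they can be used at later stages.

Write $A_y$ for the nodes of $A$ that come no later than $y$ in the topological order. Summing out the later nodes gives

$$c(A_y\setminus T)\le c(A\setminus T)\le\mu(A)\qquad(T\subseteq A,\ T\in\mathcal E).\tag{4}$$

**Lemma 3.1.** *If the detached sets deleted in a peeling from $A$ to $B$ have union $D$, then $\mu(B)\le\mu(A)+c(D)$.*

*Proof.* Let $W$ be the set of deleted sinks, and let $D_1,D_2,\dots$ be the deleted detached sets. No $D_j$ shares a hidden parent with a later one, so $Q[D]=\prod_jQ[D_j]$.

A sink deleted before $D_j$ is neither a member nor a parent of $D_j$. When we apply eq. (1) along the peeling, division by $Q[D_j]$ can therefore be moved inside all earlier summations. The same steps form a peeling from $A\setminus T$ to $B\setminus T$ for any $T\subseteq B$. Thus

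$$Q[B\setminus T]=\sum_{v_W}\frac{Q[A\setminus T]}{Q[D]},$$

and the claim follows. ∎

### 3.1 Cancellation between two experiments

In the usual identification formula, errors grow through repeated division by the factors of detached sets. In the ratio of two suitable experiments these factors cancel, and need never be computed.

**Lemma 3.2.** *Suppose the sinks deleted in a peeling from $A$ to $B$ do not form a wide set. Then $c(B)\le2|B|\,\mu(A)$.*

*Proof.* Partition the deleted sinks into feasible sets $T_1,T_2$. Fix $y\in B$, and restrict the peeling to obtain one from $A_y$ to $B_y$. Let $v,v'$ be assignments that differ at most at $y$. For each set $C$ in the restricted peeling, define

$$\rho_C=\frac{Q[C\setminus T_1](v')}{Q[C\setminus T_2](v)}.$$

By eq. (4), $\rho_{A_y}$ has cost at most $2\mu(A)$. We check that no step increases the cost.

*Deleting a detached set $D$.* This set is disjoint from $T_1\cup T_2$, so the numerator has the factor $Q[D](v')$ and the denominator has the factor $Q[D](v)$. They are equal, since $y$ is neither a member nor a parent of $D$. Hence $\rho_{C\setminus D}=\rho_C$.

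*Deleting a sink $i\in T_2$.* The denominator is unchanged and does not depend on the value of $i$. Summing over the common value $v_i=v'_i$ gives

$$\rho_{C\setminus i}=\sum_{v_i}\rho_C.$$

*Deleting a sink $i\in T_1$.* Symmetrically,

$$\rho_{C\setminus i}=\Big(\sum_{v_i}\rho_C^{-1}\Big)^{-1}.$$

At the end we have $\rho_{B_y}=Q[B_y](v')/Q[B_y](v)$. Summing over $v'_y$ and taking the reciprocal yields $Q[B_y]/Q[B_y\setminus y]$, still at cost at most $2\mu(A)$. The product of these quotients over $y\in B$ telescopes to $Q[B]$. ∎

*Proof of the upper bound in Theorem 1.2.* Let $S$ be one of the sets $S_j$ in eq. (2), and take a peeling from $V$ to $S$. Divide it into consecutive *windows*, closing a window as soon as the sinks deleted in it form a wide set. There are at most $\nu$ closed windows. They are followed by a last window, possibly empty, whose sinks do not form a wide set.

Consider a closed window that starts at $A$, and a detached set $D$ deleted in it. Follow the window until just before $D$ is deleted, and then delete the complement of $D$ in the current set, which is also detached. This is a peeling from $A$ to $D$. Its sinks do not form a wide set, because the window has not yet closed. Lemma 3.2 gives $c(D)\le2|D|\mu(A)$.

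By Lemma 3.1, a closed window that deletes $n_i$ nodes thus multiplies $\mu$ by at most $1+2n_i$. Applying Lemma 3.2 to the last window, we obtain

$$c(S)\le2|S|\prod_i(1+2n_i)\le2|S|\left(1+\frac{2n}\nu\right)^\nu.$$

The second inequality is the AM–GM inequality, with the list of the $n_i$ padded by zeros to length $\nu$. When $\nu=0$ the product is empty. Since $\sum_j|S_j|\le n$, eq. (2) completes the proof. ∎

### 3.2 Experiments of bounded size

For the design of Theorem 1.1 we use shorter windows, in which the loss is only a constant factor.

**Lemma 3.3.**

*(a) If there is a peeling from $A$ to $B$ and $A\setminus B$ is feasible, then $\mu(B)\le3\mu(A)$.*

*(b) Let $D$ be detached in $A$. Suppose that $D$, listed in topological order, is cut into $q$ consecutive blocks, each feasible or a singleton. Then $\mu(A\setminus D)\le(1+2q)\mu(A)$.*

*Proof.* (a) Let $W$ and $D$ be as in the proof of Lemma 3.1. No hidden node has children in both $D$ and $B$, so $Q[D]=Q[A\setminus W]/Q[B]$. Both $W$ and $A\setminus B$ are feasible, whence $c(D)\le2\mu(A)$. Now apply Lemma 3.1.

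(b) For a block $T$ with last node $y$, eq. (1) gives

$$\frac{Q[D_y]}{Q[D_y\setminus T]}=\frac{Q[A_y]}{Q[A_y\setminus T]}.$$

Both terms on the right cost at most $\mu(A)$. For feasible $T$ this is eq. (4). For $T=\{y\}$, both are marginals of $Q[A]$. Multiplying over the blocks gives $c(D)\le2q\mu(A)$, and Lemma 3.1 applies. ∎

*Proof of the upper bound in Theorem 1.1.* Take a peeling from $V$ to one of the sets $S$ in eq. (2). List the deleted nodes in order of deletion, with each detached set in topological order. Mark the gap after every $k$-th entry, and the gaps on both sides of each member of $F$. There are at most $t$ marks. A stretch of the list with no internal mark is either feasible or a single member of $F$.

Call a step *split* if its nodes enclose $j\ge1$ marks. By Lemma 3.3(b), such a step multiplies $\mu$ by at most $2j+3$.

Group the other steps into maximal consecutive runs not separated by a mark. Each run multiplies $\mu$ by at most $3$. If the run deletes a feasible set, this is Lemma 3.3(a). If it deletes one member of $F$, it follows from Lemma 3.3(b), or from Lemma 3.1 when that node is deleted as a sink.

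Let $t_0$ be the number of marks between steps. The number of runs is at most $1+t_0$ plus the number of split steps. Since $3(2j+3)\le15^j$ for $j\ge1$,

$$c(S)\le\mu(S)\le3^{1+t_0}\prod_{\text{split steps}}3(2j+3)\le3\cdot15^t.$$

There are at most $n$ factors in eq. (2), so the effect has cost at most $3n\cdot15^t$. ∎

## 4 Conclusion

Experiments that are redundant for identification can reduce the worst-case condition number from exponential to linear. Their value depends on how they cover the system as well as on their size. Arbitrary sets of $n/\log n$ nodes suffice for polynomial conditioning, while all the subsets of three fixed groups of $n/3$ nodes do not.

Several questions remain. The coefficient of $n/k$ in the number of bits lost lies between $1/9$ and $\log_215$, and we have not determined it. We do not know whether the lower bound $2^{\Omega(n/k)}$ persists in graphs of bounded degree. Finally, our bounds are worst-case over graphs. It would be useful to choose, for a given graph and budget, the experiments that minimize the condition number.

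## A Proof of Proposition 1.4

In this design a set is wide exactly when it meets $F$, so $\nu=f$. The upper bound $O(n^{f+1})$ for fixed $f$ follows from Theorem 1.2. For the lower bound we may assume $m\ge2$, since $K(\mathcal E)\ge1$. We adapt Section 2 so that each layer divides the distance between the models by $m/2$.

**The graph.** Choose $2m(f+1)$ disjoint *pairs*, each with one node in $V_1$ and one in $V_2$. For $0\le\ell\le f$, layer $\ell$ contains pairs

$$Y_{\ell,1},\ X_{\ell,1},\ \dots,\ Y_{\ell,m},\ X_{\ell,m},$$

in this order. For $\ell\ge1$ they are preceded by a node $W_\ell\in F$, a different one in each layer. We treat $W_0$ as the constant $+1$. The layers occur in the order $f,f-1,\dots,0$, and unused nodes are isolated fair coins.

Each pair points to all later pairs and all later nodes $W_\ell$. The node $W_\ell$ points to the $X$-pairs of its own layer. A hidden node $H$ points to all $Y$-pairs and all the $W_\ell$. A hidden node $U_\ell$ points to the $X$-pairs of layer $\ell$ and to the $W_j$ with $j>\ell$.

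Let $X$ and $Y$ be the unions of the $X$-pairs and of the $Y$-pairs. Then $S^*=Y$, which is a single C-component. Delete the unused nodes, then the $X$-pairs of layer $f$, then $W_f$, and continue in this way through the layers. This is a peeling to $Y$, so the effect is identifiable.

**The records.** Put $\theta_\ell=m^{-1}(2/m)^\ell$. For small $\eta$, let $\mathcal D(a)$ be the law on $\{0,\dots,m\}$ that gives probability $(\eta e^a)^j$ to $\{j,\dots,m\}$. In model $s$, draw independently

$$h_0\sim\mathcal D(s\theta_0/2),\qquad h_\ell\sim\mathcal D(0)\quad(\ell\ge1),\qquad g_{\ell,u}\sim\mathcal D(-su\theta_\ell/2)\quad(\ell\ge0,\ u=\pm1).$$

We define messages $w_\ell$ and records $R_\ell$ inductively, maintaining $d(R_\ell)<2\theta_\ell$.

Set $w_0=1$. For $\ell\ge1$, apply Lemma 2.2 to $R_{\ell-1}$ with $b=2\theta_{\ell-1}=m\theta_\ell$. If $h_\ell=m$ and $\xi\ne0$, set $w_\ell=\xi$. Otherwise draw $w_\ell=u\in\{\pm1\}$ with probability proportional to $\exp(suh_\ell\theta_\ell/2)$.

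Call $Y_{\ell,j}$ *blocked* if $h_\ell<j$, and call $X_{\ell,j}$ *blocked* if $g_{\ell,w_\ell}<j$. The record $R_\ell$ consists of $w_\ell$ and the name of the first blocked pair in layer $\ell$. If there is no such pair, it is $(\text{pass},w_\ell,R_{\ell-1})$, with the last entry omitted when $\ell=0$.

We compute likelihood ratios $P^+/P^-$ as $\eta\downarrow0$, dropping the index $\ell$. For $\ell=0$ only $u=1$ occurs.

For $\ell\ge1$, the event $\{w=u,h=j\}$ has ratio exactly $e^{uj\theta}$. When $j=m$, Lemma 2.2 shows that this ratio holds even jointly with any value of $R_{\ell-1}$. When $j<m$, this event carries all but an $O(\eta)$ fraction of the probability of $\{w=u,h\ge j\}$. Both events therefore have ratio $e^{uj\theta}(1+o(1))$. For $\ell=0$ the same estimates follow from the law of $h_0$. The events $\{g_u=j\}$ and $\{g_u\ge j\}$ are independent of these, and have ratio $e^{-uj\theta}(1+o(1))$. This gives the following table.

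| First blocked pair | Event | Likelihood ratio |
|---|---|---|
| $Y_{\ell,j}$ | $w=u,\ h=j-1,\ g_u\ge j-1$ | $1+o(1)$ |
| $X_{\ell,j}$ | $w=u,\ h\ge j,\ g_u=j-1$ | $e^{u\theta}(1+o(1))$ |
| none | $w=u,\ h=g_u=m,\ R_{\ell-1}=r$ | $1$ |

Hence $d(R_\ell)\le\theta_\ell+o(1)$. Fix $\eta$ so small that $d(R_\ell)<2\theta_\ell$ in every layer.

**The models.** Let $U_\ell=(g_{\ell,1},g_{\ell,-1})$. Let $H$ hold all the $h_\ell$ and, as in Section 2.4, the random choices used for the messages.

A pair is *open* if both its nodes equal $+1$. Any pair, or node $W_\ell$, that comes after a pair which is not open emits $0$. When all earlier pairs are open:

- $W_\ell$ emits $w_\ell$;
- $Y_{\ell,j}$ emits $-1$ if $h_\ell<j$, and $0$ otherwise;
- $X_{\ell,j}$ emits $-1$ if $g_{\ell,W_\ell}<j$, and $0$ otherwise.

Both models are positive. Indeed, with positive probability all the $h$ and $g$ variables equal $m$ and the messages $w_1,\dots,w_f$ take any prescribed values, and then every pair emits $0$.

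A feasible experiment controls no $W_\ell$ and at most one node of each pair, so it cannot open a pair that emits $-1$. Up to the first blocked pair, all emissions are determined by $R_f$ and the values already generated. After that pair everything emits $0$. The outcome can therefore be generated from $R_f$ and fair coins, in the same way in both models. The data are thus $\epsilon$-close with

$$\epsilon=2\theta_f=(2/m)^{f+1}.$$

On the other hand,

$$P^s(Y=\mathbf 1\mid\mathrm{do}(X=\mathbf 1))=4^{-m(f+1)}\prod_{\ell=0}^fP^s(h_\ell=m).$$

The logarithms of these two probabilities differ by $m\theta_0=1$. Hence $K(\mathcal E)\ge(m/2)^{f+1}$. ∎
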